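# Revising What is Similar: Precedents, Local Optima, and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent who predicts by similarity-weighted frequencies may choose her similarity function by leave-one-out cross-validation. Argenziano and Gilboa showed that finding the best function is NP-hard. We show that, up to a positive affine transformation, the cross-validation error on unweighted binary data can reproduce any bounded-degree integer polynomial in the agent's choice of variables, using polynomially many cases and logarithmically many auxiliary variables. It follows that deciding whether a variable is relevant, what the agent believes, whether the optimum is unique, and whether optimizing agents agree are all $\mathrm{P}^{\mathrm{NP}}$-complete. Finding a similarity function that cannot be improved by adding or dropping one variable is PLS-complete, and one new case can take an agent who was at the optimum through exponentially many such revisions. The hardness results extend to continuous weights in $[0,\infty]$, where, with real-valued data, finding even a local minimizer is PLS-hard. All of these are worst-case results, with exact comparison of errors and no bound on the number of variables.

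Keywords: Empirical Similarity, Second-Order Induction, Local Search.

## 1 Introduction

### 1.1 A Motivating Example

How long does it take to absorb a precedent? Consider an analyst who estimates the chance that an uprising will succeed from the record of similar uprisings. She has worked out which attributes, such as the state of the economy or the loyalty of the army, give the notion of similarity that best fits history. Then an uprising succeeds in circumstances in which all earlier ones had failed. One of her attributes no longer helps, and she drops it. This makes a second attribute useful, which makes a third redundant, and so on.

Argenziano and Gilboa (2018a) study the first step of this process: they ask when a single variable enters or leaves the similarity function. In a companion paper (2018b, Theorems 1 and 2; see also 2019) they prove that finding the best similarity function is NP-hard when there are many variables.

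Their theorems leave the analyst a natural way out. She can give up on the best function and stop when no single variable is worth adding or dropping. On the databases used in their binary reduction this works, because the criterion takes only polynomially many values. We ask whether it works in general. We also ask how hard it is to determine the beliefs of an agent who does optimize.

### 1.2 The Complexity of Belief Formation

The answers come from a representation theorem. A binary database contains no large numbers, so one might expect its error function to be a rather special object. Theorem 1 shows that it can reproduce exactly, up to scale and an additive constant, any bounded-degree integer polynomial in the choice of variables. The number of cases is polynomial in the number of *digits* needed to write the polynomial down. The NP-hardness theorem is a special case, and three stronger conclusions follow.

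First, the questions of relevance, belief, uniqueness and agreement are complete for $\mathrm{P}^{\mathrm{NP}}$ (Theorem 2). Unless NP = coNP, their answers do not in general have short proofs.

Second, a set of variables that cannot be improved by a single change is as hard to find as a local optimum of any polynomial local search problem (Theorem 3).

Third, and with no complexity assumption, one precedent can cause exponentially many revisions, even if the agent was previously at the unique optimum and however she chooses among improvements (Theorem 3).

Theorem 4 carries the hardness results over to continuous weights. Theorem 5 shows that in that model even an ordinary local minimizer is hard to find.

Sections 2 and 3 treat the binary and the continuous model. Section 4 discusses the limits of the results, and all proofs are in the Appendix.

### 1.3 Related Literature

Empirical similarity was introduced by Gilboa, Lieberman, and Schmeidler (2006). The results closest to ours are the two theorems of Argenziano and Gilboa (2018b), whose models we use. For linear regression, hardness of variable selection is proved by Aragones et al. (2005), and hardness of approximation by Foster, Karloff, and Thaler (2015). Sharma (2026) proves NP-completeness for tuning the Lasso on a validation set. These results concern the best attainable fit. We know of no earlier published lower bound for locally optimal similarity functions.

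The class PLS is due to Johnson, Papadimitriou, and Yannakakis (1988). Complete problems include weighted cut problems (Schäffer and Yannakakis, 1991), weighted set problems (Dumrauf and Süß, 2010), and clustering problems (Manthey et al., 2024). Papadimitriou (1984) and Krentel (1988) showed that questions about optimal solutions can be $\mathrm{P}^{\mathrm{NP}}$-complete. Such results require a criterion with very many possible values, usually supplied by large numbers in the input. We obtain these values from the denominators of leave-one-out frequencies. Wojtczak (2018) used fractions with small prime denominators for a similar purpose in knapsack problems.

The last step in the proof of Theorem 5 is the standard encoding of cuts by a quadratic program. For the hardness of finding local minimizers of general quadratic programs, see Ahmadi and Zhang (2022).

## 2 A Binary Model

### 2.1 Empirical Similarity

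Let $M$ be a set of $m$ variables. A database $B=\{(x_i,y_i)\}_{i\le n}$ consists of cases with $x_i\in\{0,1\}^M$ and $y_i\in\{0,1\}$. A case is a *success* if $y_i=1$ and a *failure* otherwise.

A set $K\subseteq M$ partitions the database into *bins* of cases that agree on $K$. The prediction $\bar y_p^K$ at a new point $x_p$ is the frequency of successes among the cases that agree with it on $K$. The leave-one-out prediction $\bar y_i^K$ is this frequency among the other cases in the bin of $i$. An empty frequency is set to $1/2$. For a rational cost $c\ge0$, define

$$SSE(K)=\sum_{i\le n}(\bar y_i^K-y_i)^2,\qquad AMSE(K,c)=\frac{SSE(K)}{n}+c|K|.$$

A set is *optimal*, and defines an empirical similarity, if it minimizes $AMSE$. A *revision* adds or drops one variable and strictly lowers $AMSE$. A set is *stable* if it admits no revision.

### 2.2 Which Error Functions Are Possible?

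We begin with two small databases.

**Example 1** Fix a non-empty set of variables $S$. A *module attached to $S$* has two blocks of cases. In block 0 all variables are 0. In block 1 the variables in $S$ are 1 and the others are 0. The blocks form separate bins exactly when $K\cap S\ne\varnothing$. Let $\Delta$ be the change in $SSE$ caused by separating them.

| Type | Block 0 | Block 1 | $SSE$, together | $SSE$, apart | $\Delta$ |
|---|---|---|---|---|---|
| $\mathsf P_q$, $q\ge2$ | 1 success, $q$ failures | $q$ failures | $1+\frac1{2q}$ | $1+\frac1q$ | $\frac1{2q}$ |
| $\mathsf N$ | 2 successes | 2 failures | $\frac{16}9$ | $0$ | $-\frac{16}9$ |

Combining such modules for different primes $q$ gives exponentially fine control over the error.

An *objective* on a finite set $I$ is a function

$$F(J)=a_0+\sum_{r=1}^R a_r\mathbf 1_{\{J\cap S_r\ne\varnothing\}},\qquad J\subseteq I,$$

where the $S_r\subseteq I$ are non-empty and the $a_r$ are integers of any sign, written in binary. Its *size* $\lambda$ is $|I|$ plus the length of this description. With $\xi_j=\mathbf 1_{\{j\in J\}}$, inclusion-exclusion gives

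$$\prod_{j\in T}\xi_j=\sum_{\varnothing\ne S\subseteq T}(-1)^{|S|+1}\mathbf 1_{\{J\cap S\ne\varnothing\}}\qquad(T\neq\varnothing).$$

Thus every integer polynomial of bounded degree in the $\xi_j$ is an objective of polynomial size.

**Theorem 1** *Given an objective $F$ on $I$ of size $\lambda$, one can construct in polynomial time a binary database on $M=I\cup U$, where $U$ consists of $O(\log\lambda)$ new variables, and rationals $\alpha$ and $\beta>0$, such that:*

*(i) $SSE(J\cup U)=\alpha+\beta F(J)$ for every $J\subseteq I$;*

*(ii) $SSE(K\cup\{u\})<SSE(K)$ for every $K\subseteq M$ and $u\in U\setminus K$.*

By (ii), an agent with $c=0$ always wants the auxiliary variables. By (i), once she has them she ranks her remaining options exactly as $F$ does. The database therefore reproduces the global minima of $F$, its improving moves, and its *local minima*, that is, the sets at which no single addition or deletion lowers $F$.

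### 2.3 A Single Precedent

The entire problem can be brought about by one observation.

**Proposition 1** *Given an objective $F$ on $I$ of size $\lambda$ and a set $J_0\subseteq I$, one can construct in polynomial time binary databases $B^-$ and $B$ on $I\cup\{z\}\cup U$, with $|U|=O(\log\lambda)$, such that $B$ is $B^-$ with one more case and, for $c=0$:*

*(i) $K_0=J_0\cup\{z\}\cup U$ is the only optimal set for $B^-$.*

*(ii) The optimal (respectively, stable) sets for $B$ are the sets $J\cup U$ where $J$ is a global (respectively, local) minimum of $F$.*

*(iii) For $B$, the only revision of $K_0$ drops $z$. For $J\subseteq I$, the revisions of $J\cup U$ are exactly the additions or deletions of one element of $I$ that lower $F$.*

As in the motivating example, the new case is a first success in a bin of failures, and its immediate effect is that one variable loses its relevance.

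### 2.4 Complexity of Beliefs

**Problem 1** Given $B$, $c$, a variable $j$ and a point $x_p$:

- RELEVANCE: Does $j$ belong to some optimal set?
- BELIEF: Is $\bar y_p^K>1/2$ for some optimal set $K$?
- UNIQUENESS: Is there exactly one optimal set?
- AGREEMENT: Do all optimal sets give the same prediction at $x_p$?

The class $\mathrm P^{\mathrm{NP}}$ consists of the problems solvable in polynomial time with an NP oracle. It contains both NP and coNP. Completeness refers to polynomial-time many-one reductions.

**Theorem 2** *All four problems are $\mathrm P^{\mathrm{NP}}$-complete. Hardness holds with $c=0$, even if the database without its last case has a unique optimal set and that set is supplied. For RELEVANCE and BELIEF it holds even if, in addition, the optimal set for $B$ is unique and its prediction is 0 or 1.*

The difficulty thus persists when the agent ends up certain of the outcome. It also applies to equilibrium selection. In the revolution game of Argenziano and Gilboa (2018a, Section 3.2), Similarity-Nash equilibrium has everyone join when the prediction exceeds $1/2$, and no one join when it is below $1/2$. Deciding from history which of the two will happen is therefore $\mathrm P^{\mathrm{NP}}$-hard.

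### 2.5 Complexity of Revision

**Problem 2** STABLE-SIMILARITY: Given $B$ and $c$, find a stable set.

The class PLS consists of the problems of finding a local optimum when an initial solution, the value of a solution, and a better neighbor (if there is one) can be computed in polynomial time. A search problem is PLS-hard if every problem in PLS reduces to it by polynomial-time maps of instances and solutions.

**Theorem 3** *The following hold, already with $c=0$.*

*(i) STABLE-SIMILARITY is PLS-complete.*

*(ii) For infinitely many $m$ there are databases $B^-$ and $B$ with $m$ variables and $m^{O(1)}$ cases, where $B$ is $B^-$ with one more case, such that $B^-$ has a unique optimal set, and every sequence of revisions for $B$ that leads from this set to a stable set has length $2^{\Omega(m)}$.*

*(iii) Given a database and a set $K$, finding a stable set reachable from $K$ by revisions is PSPACE-hard, and can be done in polynomial space.*

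Part (i) applies to every algorithm, whether or not it proceeds by revisions. Its hardness also applies to more demanding notions of stability, such as immunity to changes of up to ten variables, since these imply stability in our sense.

## 3 A Continuous Model

Now let the data be rational numbers, and let

$$s^w(x,x')=\exp\Big(-\sum_j w^j(x^j-x'^j)^2\Big),\qquad w\in[0,\infty]^m,$$

with $\infty\cdot0=0$. Predictions are $s^w$-weighted averages of outcomes, and $SSE(w)$ is the sum of squared leave-one-out errors. We set $c=0$ throughout this section.

In the databases constructed below, every case shares its $x$ with another case. Each leave-one-out denominator is then at least 1. Hence $SSE$ is continuous on the compact space $[0,\infty]^m$, and minimizers exist.

### 3.1 Revising One Weight at a Time

A variable is now relevant if its weight is positive. A *revision* strictly lowers $SSE$ by resetting one weight to a best value given the others. A vector is *stable* if no change of one weight lowers $SSE$.

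For variables $I\cup\{0\}$ and $J\subseteq I$, let $w_J$ equal $\infty$ on $J\cup\{0\}$ and 0 elsewhere.

**Theorem 4** *Given an objective $F$ on $I$, one can construct in polynomial time a database on $I\cup\{0\}$, with integer predictors and binary outcomes, and rationals $\alpha$ and $\beta>0$, such that:*

*(i) $SSE(w_J)=\alpha+\beta F(J)$ for every $J\subseteq I$;*

*(ii) $SSE$ is strictly decreasing in $w^0$;*

*(iii) if $w^0=\infty$ and $0<w^j<\infty$, then resetting $w^j$ to at least one of $0$ and $\infty$ strictly lowers $SSE$.*

*Moreover, the hardness assertions of Theorems 2 and 3, and Theorem 3(ii), hold in the continuous model.*

We do not claim the corresponding membership assertions for this model.

### 3.2 Local Minimizers

An agent might instead make small adjustments to all weights at once, and be satisfied with a vector that minimizes $SSE$ on some neighborhood in $[0,\infty]^m$. Even the list of variables she would use is hard to find.

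**Problem 3** LOCAL-SIMILARITY: Given a database, find the support $\{j:w^j>0\}$ of some local minimizer $w$ of $SSE$ on $[0,\infty]^m$.

**Theorem 5** *LOCAL-SIMILARITY is PLS-hard, even for rational databases with outcomes in $[0,1]$ for which $SSE$ is continuous on $[0,\infty]^m$.*

In statistical terms, the theorem concerns local minima of the leave-one-out criterion for Gaussian kernel regression with one bandwidth per variable, where zero and infinite bandwidths are allowed.

## 4 Discussion

### 4.1 Exact Comparisons

Our agent, like the one in Argenziano and Gilboa (2018a), responds to the sign of a change in the error, however small. This is essential for Theorem 3. With $c=0$, an agent who ignores gains in $AMSE$ below $\eta$ stops after at most $1/\eta$ revisions. Small gains can nevertheless matter for beliefs: in the proof of Theorem 2 they decide between a probability of 0 and a probability of 1.

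### 4.2 The Cost of Variables

The reductions of Argenziano and Gilboa (2018b) use a small positive cost. Our binary construction can accommodate one. Apply Theorem 1 to $F(J)-|J|$ and set $c=\beta/n$. Then

$$n\cdot AMSE(J\cup U,c)=\alpha+\beta|U|+\beta F(J).$$

The proof establishes part (ii) with a margin greater than 1, while $\beta\le1/4$. So Theorem 1 holds with $n\cdot AMSE$ in place of $SSE$, and Problems 1 and 2 remain complete when $c$ is required to be positive.

### 4.3 Typical Databases

The databases used here are designed. The results rule out a general efficiency guarantee for revising one variable at a time, but they do not say how long revision takes on random data. Also, Theorem 5 concerns local minimizers and not stationary points. We leave both questions open.

## 5 Appendix: Proofs

We use two known facts. In the second, a *flip* moves one vertex across a cut. It is *improving* if it raises the weight of the cut, and a cut is *locally maximal* if no flip is improving.

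**Fact 1** (Krentel, 1988) It is $\mathrm P^{\mathrm{NP}}$-complete to decide whether a Boolean formula in $\xi_1,\dots,\xi_N$ is satisfiable and has $\xi_N=1$ in its lexicographically largest satisfying assignment.

**Fact 2** Consider graphs with integer edge weights written in binary.

(a) Finding a locally maximal cut is PLS-complete, even with positive weights (Schäffer and Yannakakis, 1991).

(b) For each $N$ there is a graph with $8N+4$ vertices and signed weights of $O(N)$ bits, and a cut in it, from which the only sequence of improving flips ending at a locally maximal cut has length $\Omega(3^N)$ (Michel and Scott, 2024, Theorem 2.1; an earlier exponential construction is in Monien and Tscheuschner, 2010).

(c) Finding a locally maximal cut reachable from a given cut by improving flips is PSPACE-hard (Papadimitriou, Schäffer, and Yannakakis, 1990; Schäffer and Yannakakis, 1991; Monien and Tscheuschner, 2010).

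### Proof of Theorem 1

Consider a bin with $a$ successes and $b$ failures, where $N=a+b\ge2$. Each success has error $b/(N-1)$ and each failure has error $a/(N-1)$. As in Argenziano and Gilboa (2018a), the bin contributes

$$\frac{abN}{(N-1)^2}\tag{1}$$

to $SSE$. This gives the table in Example 1.

*Coefficients.* Let $t\ge1$ be the least integer with $2^t>2\sum_{r\ge1}|a_r|$. Let $Q\ge 2^t$ be the product of the first $t$ primes, and put $\beta=1/(2Q)$. Then

$$\beta(\max F-\min F)<1/4.\tag{2}$$

Fix $r\ge1$. For each prime $p$ dividing $Q$, choose $b_p\in\{0,\dots,p-1\}$ with $b_p\,(Q/p)\equiv a_r\pmod p$. The number

$$k=\frac{a_r}{Q}-\sum_p\frac{b_p}{p}$$

is an integer, because $Qk$ is divisible by every such $p$. Since $|a_r|<Q$, we have $-t\le k\le0$.

Attach to $S_r$ the following modules: $b_p$ of type $\mathsf P_p$ for each $p$, another $64t+2k>0$ of type $\mathsf P_2$, and $9t$ of type $\mathsf N$. Their values of $\Delta$ sum to

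$$\sum_p\frac{b_p}{2p}+\frac{64t+2k}{4}-16t=\frac{a_r}{2Q}=\beta a_r.\tag{3}$$

Do this for every $r\ge 1$, obtaining $G$ modules with $n_0$ cases in all. (We may assume $R\ge1$, since coefficients can be zero.) As $t=O(\lambda)$ and the $t$-th prime is $O(t\log t)$, both $G$ and $n_0$ are polynomial in $\lambda$. Note that every listed set receives a module of type $\mathsf P_2$ and one of type $\mathsf N$, even if its coefficient is zero.

*Labels and anchors.* Let $U$ consist of $h=\lceil\log_2G\rceil+2$ new variables. Give each module a distinct label in $\{0,1\}^U$ with at least two ones. All cases of the module take these values on $U$.

Put $H=16(n_0+h+1)$ and add $h+1$ blocks, called *anchors*, that are zero on $I$. One consists of $3hH$ failures with label 0. For each $u\in U$, another consists of $H$ successes whose label is 1 at $u$ only. The construction takes polynomial time.

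*Part (i).* When all of $U$ is used, no bin meets two different modules or anchors. The anchors contribute zero. A module attached to $S_r$ contributes a constant plus $\Delta\cdot\mathbf 1_{\{J\cap S_r\ne\varnothing\}}$. Summing and using (3) gives (i).

*Part (ii).* Let $V(K)$ be the sum of $ab/N$ over the bins of $K$. This is the ordinary within-bin sum of squares. For $N\ge2$, expression (1) exceeds $ab/N$ by

$$\frac{ab}{N}\cdot\frac{2N-1}{(N-1)^2}\le\frac14\cdot\frac N{N-1}\cdot\frac{2N-1}{N-1}\le\frac32 .$$

For $N=1$ the excess is $1/4$. There are at most $n_0+h+1=H/16$ bins, so

$$V(K)\le SSE(K)\le V(K)+\tfrac{3}{32}H.\tag{4}$$

Splitting a bin into parts of sizes $N_0,N_1$ and means $\mu_0,\mu_1$ lowers $V$ by

$$\frac{N_0N_1}{N_0+N_1}(\mu_1-\mu_0)^2\ge0 .$$

Let $u\in U\setminus K$. The anchor of failures and the anchor of $u$ lie in one bin of $K$, which $u$ splits. The part with $x^u=1$ has $H$ anchor successes and at most $n_0\le H/3$ other cases, so $\mu_1\ge3/4$. The part with $x^u=0$ has at least $3hH$ failures and at most $(h-1)H+n_0\le hH$ successes, so $\mu_0\le1/4$. Both parts have at least $H$ cases. Hence $V(K\cup\{u\})\le V(K)-H/8$, and (4) gives

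$$SSE(K\cup\{u\})\le SSE(K)-H/32.\qquad\square$$

### Proof of Proposition 1

Let $C=1+\sum_{r\ge0}|a_r|$, so that $C>\max F$. For $J\subseteq I$ define

$$F'(J)=F(J),\qquad F'(J\cup\{z\})=C+|J\triangle J_0|.$$

This is an objective of polynomial size on $I\cup\{z\}$. Indeed, $\xi_z(C+|J\triangle J_0|)$ is a polynomial of degree 2, and the product of $1-\xi_z$ with the indicator of meeting $S_r$ equals the indicator of meeting $S_r\cup\{z\}$ minus $\xi_z$.

List $\{z\}$ among the sets of $F'$, and let $B$ be the database that Theorem 1 constructs for $F'$. Every stable set contains $U$, and no revision drops a member of $U$. Dropping $z$ always lowers $F'$, and adding it always raises $F'$. At $K_0$, changing an element of $I$ raises $F'$ by 1. These observations and Theorem 1(i) give (ii) and (iii).

Obtain $B^-$ by deleting the success from one module of type $\mathsf P_2$ attached to $\{z\}$. Its contribution changes from $5/4+\xi_z/4$ to 0. Thus, for $J'\subseteq I\cup\{z\}$, the error of $J'\cup U$ on $B^-$ is

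$$\alpha-\tfrac54+\beta F'(J')-\tfrac14\xi_z .$$

By (2), applied to $F'$, every minimizer contains $z$. So the only minimizer is $J_0\cup\{z\}$. The proof of Theorem 1(ii) used $n_0$ only as an upper bound on the number of module cases, so it also applies to $B^-$. This gives (i). $\square$

### Proof of Theorem 2

*Membership.* Every value of $SSE$ is an integer multiple of $1/(4(n!)^2)$. The values of $AMSE$ therefore have a common denominator with polynomially many digits. Binary search with an NP oracle finds the minimum. One more query then decides whether it is attained by a set containing $j$, by a set predicting more than $1/2$, by two distinct sets, or by two sets with different predictions.

*Hardness.* Take a formula as in Fact 1, and modify it so that it also accepts the all-zero assignment. This makes it satisfiable and does not change the answer. Write it as a circuit with gates of fan-in at most two, and introduce a binary variable for each gate.

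Let $Z$ be the number of gates whose variable differs from the value computed from the variables of its inputs, plus 1 if the output variable is 0. This is an integer polynomial of degree at most 3. Put

$$F_0=2^NZ-\sum_{i=1}^N2^{N-i}\xi_i .$$

Then $F_0\le0$ when $Z=0$, and $F_0\ge1$ otherwise. Hence $F_0$ has a unique minimizer, namely the lexicographically largest satisfying assignment $\xi^*$ together with its gate values.

Add two variables $v,v'$ and define

$$F_1=F_0+(\xi_v+\xi_{v'}-1)^2+(\xi_v-\xi_N)^2,$$

$$F_2=F_0+(\xi_v+\xi_{v'}-1)^2+\xi_N\xi_{v'}.$$

The added terms are non-negative, and can be made zero for any values of the old variables. So $F_1$ has a unique minimizer, with $(\xi_v,\xi_{v'})=(\xi_N^*,1-\xi_N^*)$. If $\xi_N^*=1$, then $F_2$ has one minimizer, with $(\xi_v,\xi_{v'})=(1,0)$. Otherwise it has two, with $(1,0)$ and $(0,1)$.

Apply Proposition 1 to $F_1$ or $F_2$ with $J_0=\varnothing$, listing $\{v,v'\}$ among the sets of $F'$. Select a module of type $\mathsf N$ attached to $\{v,v'\}$. Let $x_p$ carry its label, with $x_p^{v'}=1$ and all other non-label variables equal to 0.

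If an optimal set contains $v$ and not $v'$, then $x_p$ matches only the two successes of this module, and the prediction is 1. If it contains $v'$ and not $v$, then $x_p$ matches only the two failures, and the prediction is 0.

Thus, with $F_1$, the answer to BELIEF and to RELEVANCE for $v$ is yes exactly when $\xi_N^*=1$. With $F_2$, the same is true of UNIQUENESS and AGREEMENT. Proposition 1(i) supplies the optimal set for the database without its last case. $\square$

### Proof of Theorem 3

The criterion can be computed exactly in polynomial time and scaled to an integer, and each set has $m$ neighbors. So the problem is in PLS, and revisions can be followed in polynomial space.

For a graph with edge weights $a_{jk}$, let

$$F=-\sum_{\{j,k\}}a_{jk}(\xi_j+\xi_k-2\xi_j\xi_k),$$

which is minus the weight of the cut. Apply Proposition 1 with $J_0$ one side of the initial cut, or with $J_0=\varnothing$ if none is given. Stable sets correspond to locally maximal cuts. After the forced first step, revisions from $K_0$ correspond to improving flips.

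Parts (i), (ii) and (iii) now follow from Fact 2(a), (b) and (c). In (ii), $m=8N+O(\log N)$ and $n$ is polynomial in $N$. $\square$

### A Lemma for the Continuous Model

From now on a module may be any small database on $I$. The lemma lets us add the errors of modules.

**Lemma 1** *Take $G$ modules with at most $n_1$ cases in all and outcomes in $[0,1]$, in which each case shares its $x$ with another case of its module. Put $D=(2G+1)^2$ and $H=(73n_1D)^2$. Set $x^0=2g+1$ on module $g=1,\dots,G$. Add two anchors that are zero on $I$: $H$ cases with $x^0=y=0$, and $H$ cases with $x^0=y=1$. Then $SSE$ is strictly decreasing in $w^0\in[0,\infty]$. At $w^0=\infty$ it is the sum of the errors of the modules taken separately.*

**Proof:** The last assertion is immediate. Fix the other weights, let $w^0$ be finite, and put $\tau=e^{-w^0}$. Let $\pi_{ik}$ be the normalized weight of case $k$ in the prediction $\bar y_i$, and let $d_{ik}=(x_i^0-x_k^0)^2\le D$. Differentiation gives

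$$-\frac{\partial SSE}{\partial w^0}=\sum_iT_i,\qquad T_i=2(\bar y_i-y_i)\sum_{k\ne i}\pi_{ik}d_{ik}(y_k-\bar y_i).$$

Suppose $i$ is in a module. Its denominator is at least 1. There are at most $3H$ cases outside its module, each with similarity at most $\tau^4$. Their total weight is thus at most $\min(1,3H\tau^4)\le\sqrt{3H}\,\tau^2$. Inside the module $d_{ik}=0$. Therefore $|T_i|\le4D\sqrt H\,\tau^2$.

Suppose $i$ is in the anchor with $y=0$. Its denominator lies between $H/2$ and $3H$. The opposite anchor has total weight at least $\tau/3$, so $\bar y_i\ge\tau/3$. Its own anchor has total weight at least $(H-1)/(3H)\ge1/4$, so $1-\bar y_i\ge1/4$. The modules have total weight at most $2n_1\tau/H$. The inner sum in $T_i$ is therefore at least

$$\frac{\tau}{12}-\frac{2n_1D\tau}{H}\ge\frac{\tau}{24},$$

and $T_i\ge\tau^2/36$. Replacing $y$ by $1-y$ gives the same bound for the other anchor. Hence

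$$\sum_iT_i\ge\tau^2\Big(\frac H{18}-4n_1D\sqrt H\Big)>0 .$$

Continuity extends strict monotonicity to $w^0=\infty$. $\square$

A two-block module attached to $S$ has *gap* $\delta$ if block 1 takes the value $\delta$, rather than 1, on $S$. The similarity between its blocks is then $\theta=\exp(-\delta^2\sum_{j\in S}w^j)$.

Let type $\mathsf E$ have one success and one failure in each block, as in Example 1 of Argenziano and Gilboa (2018b). With $\rho(\theta)=\theta/(1+2\theta)$, each case has error $2\rho(\theta)$ in type $\mathsf N$ and $1-\rho(\theta)$ in type $\mathsf E$. The sums of squared errors are thus

$$e_{\mathsf N}(\theta)=16\rho(\theta)^2,\qquad e_{\mathsf E}(\theta)=4(1-\rho(\theta))^2.\tag{5}$$

### Proof of Theorem 4

Take the modules from the proof of Theorem 1, without labels or anchors, and give them gap 2. Call them the main modules. They have $n_0$ cases. Put $\Lambda=2n_0^2$.

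A *barrier* for $j\in I$ consists of five modules of type $\mathsf N$ with gap 1 and four of type $\mathsf E$ with gap 2, all attached to $\{j\}$. Add $3\Lambda$ barriers for each $j$, and combine all modules by Lemma 1. This gives (ii).

Let $w^0=\infty$, fix $j$, and write $\tau=e^{-w^j}$ and $\theta=\tau^4$. By (5), a barrier for $j$ has error

$$b=80\rho(\tau)^2+16(1-\rho(\theta))^2 .$$

This equals 16 at both $\tau=0$ and $\tau=1$. At $w_J$ the main modules have the same errors as in the binary model, so (i) follows from (3).

For (iii), we first show that

$$b\ge16+\tfrac89\,\theta(1-\theta).\tag{6}$$

Let $\sigma=3\rho$, which maps $[0,1]$ onto itself. For $\tau>0$ the inequality $\sigma(\tau)^2\ge\sigma(\tau^2)$ reduces to $2(1-\tau)^2\ge0$, and at $\tau=0$ it is trivial. Applying it twice gives $\sigma(\tau)^2\ge s$, where $s=\sqrt{\sigma(\theta)}\in[0,1]$. Hence

$$b-16=\tfrac{16}9\big(5\sigma(\tau)^2-6s^2+s^4\big)\ge\tfrac{16}9\,s(1-s)(5-s-s^2)\ge\tfrac83\,s^2(1-s^2).$$

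The last step uses $5-s-s^2\ge3$ and $s(1+s)\le2$. Finally, $s^2(1-s^2)=3\theta(1-\theta)/(1+2\theta)^2\ge\theta(1-\theta)/3$, which proves (6).

Fix the other weights, and let $f(\theta)$ be the total error of the main modules. Each prediction in them is either constant in $\theta$ or has the form

$$\bar y=\frac{Y_0+\gamma\theta Y_1}{N_0+\gamma\theta N_1},$$

where $\gamma\in[0,1]$, $N_0\ge1$, and $0\le Y_i\le N_i\le n_0$. Its derivative is $\gamma(Y_1-N_1\bar y)/(N_0+\gamma\theta N_1)$, which is at most $n_0$ in absolute value. So $f$ is $\Lambda$-Lipschitz. Averaging the bounds $f(\theta)\ge f(0)-\Lambda\theta$ and $f(\theta)\ge f(1)-\Lambda(1-\theta)$ gives

$$f(\theta)\ge(1-\theta)f(0)+\theta f(1)-2\Lambda\theta(1-\theta).$$

By (6), the barriers for $j$ exceed their common endpoint value by at least $\frac83\Lambda\theta(1-\theta)$. For $0<\theta<1$, $SSE$ is therefore strictly larger than a weighted average of its values at $\theta=0$ and $\theta=1$. This is (iii).

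It remains to transfer the hardness results. By (ii) and (iii), every stable vector, and so every optimal vector, has the form $w_J$, and a revision takes one such vector to another. The proof of Proposition 1 now applies, with variable 0 in the role of $U$. In particular, deleting the designated success leaves at least two cases in each block, so Lemma 1 and the Lipschitz bound also hold for $B^-$.

The reductions in Theorems 2 and 3 follow as before. In the former, $x_p$ takes the value of $x^0$ of the selected main module, and $x_p^{v'}=2$. $\square$

### Proof of Theorem 5

We reduce from Fact 2(a). Let a graph have positive integer weights $a_{jk}$ on its edges, total weight $A\ge1$, and weighted degrees $d_j$. For each vertex $j$ introduce two variables, and denote their weights by $u_j$ and $v_j$.

Choose $\varepsilon=4^{-\ell}$, with $\ell=O(\log(2A))$, so that $A\varepsilon$ is below a sufficiently small absolute constant. The constants in $O(\varepsilon)$ and $O(A\varepsilon)$ below are absolute.

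*A convex and a concave module.* By (5), $e_{\mathsf E}(e^{-s})=4\big(1-1/(e^s+2)\big)^2$. Its second derivative at $s=0$ is $8/27$.

A module of type $\mathsf T$ with gap $\delta$ has three blocks, at the values $0,\delta,2\delta$ of one variable. They contain two successes, two failures, and two successes, respectively. If adjacent blocks have similarity $\theta=e^{-s}$, its error is

$$e_{\mathsf T}(\theta)=2\Big(\frac{4\theta}{1+4\theta}\Big)^2+4\Big(\frac{2\theta}{1+2\theta+2\theta^4}\Big)^2=\frac{32}{(e^s+4)^2}+\frac{16}{(e^s+2+2e^{-3s})^2}.$$

Its second derivative in $s$ at 0 is $(-32\cdot4-16\cdot40)/625=-768/625$. Define

$$g_+(s)=\tfrac{27}8\,e_{\mathsf E}(e^{-s}),\qquad g_-(s)=\tfrac{625}{768}\,e_{\mathsf T}(e^{-s}),$$

so that $g_\pm''(0)=\pm1$.

*The database.* Let

$$\Phi=\varepsilon^{-2}\sum_{\{j,k\}}a_{jk}\big[g_+(\varepsilon(u_j+u_k))+g_+(\varepsilon(v_j+v_k))\big]+\varepsilon^{-2}\sum_j\big(d_j+\tfrac14\big)\big[g_-(\varepsilon u_j)+g_-(\varepsilon v_j)\big].$$

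This is a positive rational combination of errors of modules with the rational gap $\sqrt\varepsilon$.

Put $p_j=e^{-\varepsilon u_j/4}$ and $q_j=e^{-\varepsilon v_j/4}$, which range over $[0,1]$. The function $\Phi$ depends on $p_j$ only through $p_j^4$, and $e_{\mathsf E}$ and $e_{\mathsf T}$ have bounded derivatives on $[0,1]$. So there is an absolute integer constant $C_1$ such that, everywhere,

$$\Big|\frac{\partial\Phi}{\partial p_j}\Big|\le C_1A\varepsilon^{-2}p_j^3,\qquad\Big|\frac{\partial\Phi}{\partial q_j}\Big|\le C_1A\varepsilon^{-2}q_j^3.\tag{7}$$

Let $\theta_*=1/(1+\varepsilon/4)$, $\rho_*=\rho(\theta_*)$ and $\Gamma=81C_1A\varepsilon^{-4}$, and define

$$\Psi=\Gamma\sum_j\big(\rho(p_jq_j)-\rho_*\big)^2 .$$

We have

$$(\rho-\rho_*)^2=(1-\rho_*)\rho^2+\rho_*(1-\rho)^2-\rho_*(1-\rho_*).$$

By (5), $\Psi$ is therefore, up to a constant, a positive rational combination of errors of modules of types $\mathsf N$ and $\mathsf E$. Each has gap $\sqrt\varepsilon/2$ and is attached to the two variables of one vertex.

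To realize the coefficients, clear their denominators and write each resulting integer in base 4. Multiplying the outcomes of a module by $2^i$ multiplies its error by $4^i$, so at most three copies are needed per digit. Then divide all outcomes by a common number to bring them into $[0,1]$, and apply Lemma 1. This takes polynomial time.

By the lemma, every local minimizer has $w^0=\infty$, and its other coordinates locally minimize $\Phi+\Psi$. Fix such a point.

*Step 1: $u_j+v_j=1+O(\varepsilon)$ for every $j$.* Write $p=p_j$ and $q=q_j$. Assume $p\le q$; the other case is symmetric.

If $q=0$, move to $p=q=\zeta$. As $\zeta\to0$ with the instance fixed, $\Psi$ changes by $-2\Gamma\rho_*\zeta^2+O(\zeta^4)$ and $\Phi$ changes by $O(\zeta^4)$. This contradicts local minimality, so $q>0$.

Suppose $|pq-\theta_*|>\varepsilon^2$. The derivative

$$\frac{\partial\Psi}{\partial p}=2\Gamma\big(\rho(pq)-\rho_*\big)\rho'(pq)\,q$$

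has the sign of $pq-\theta_*$. Since $\rho'\ge1/9$ on $[0,1]$, its absolute value is at least $2\Gamma\varepsilon^2q/81=2C_1A\varepsilon^{-2}q$. By (7), this exceeds $|\partial\Phi/\partial p|$.

If $pq>\theta_*$, then $p>0$, and lowering $p$ slightly lowers the error. If $pq<\theta_*$, then $p<1$, and raising $p$ slightly lowers it. Both contradict local minimality. Hence $|pq-\theta_*|\le\varepsilon^2$, and taking logarithms gives the claim. In particular, all $u_j$ and $v_j$ lie in $[0,2]$.

*Step 2: exactly one of $u_j,v_j$ is positive.* Let $\partial_j=\partial/\partial u_j-\partial/\partial v_j$. The function $\Psi$ is constant in this direction. Use the expansions

$$g_\pm'(s)=g_\pm'(0)\pm s+O(s^2),\qquad g_\pm''(s)=\pm1+O(s).$$

The terms in $g'_\pm(0)$ are the same for $u_j$ and $v_j$, and cancel. We obtain

$$\partial_j\Phi=\sum_ka_{jk}(u_k-v_k)-\tfrac14(u_j-v_j)+O(A\varepsilon),\tag{8}$$

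$$\partial_j^2\Phi=-\tfrac12+O(A\varepsilon)<0 .$$

If both weights were positive, one could move both ways along a line on which the error is strictly concave, contradicting local minimality. By Step 1 they are not both zero.

*Step 3: the support is a locally maximal cut.* Put $\chi_j=1$ if $u_j>0$, and $\chi_j=-1$ if $v_j>0$. By Steps 1 and 2, $u_j-v_j=\chi_j+O(\varepsilon)$.

Moving in the direction $-\chi_j\partial_j$ is feasible, so local minimality gives $\chi_j\partial_j\Phi\le0$. By (8),

$$\sum_ka_{jk}\chi_j\chi_k\le\tfrac14+O(A\varepsilon)<1 .$$

The left side is an integer, and it is the gain from flipping $j$ in the cut $\chi$. So no flip is improving. The support of any local minimizer thus yields a locally maximal cut. $\square$

## References

Ahmadi, A. A. and J. Zhang (2022), "On the Complexity of Finding a Local Minimizer of a Quadratic Function over a Polytope", *Mathematical Programming*, **195**: 783-792.

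Aragones, E., I. Gilboa, A. Postlewaite, and D. Schmeidler (2005), "Fact-Free Learning", *American Economic Review*, **95**: 1355-1368.

Argenziano, R. and I. Gilboa (2018a), "Learning What is Similar: Precedents and Equilibrium Selection", working paper.

Argenziano, R. and I. Gilboa (2018b), "Second-Order Induction: Uniqueness and Complexity", working paper.

Argenziano, R. and I. Gilboa (2019), "Second-Order Induction in Prediction Problems", *Proceedings of the National Academy of Sciences*, **116**: 10323-10328.

Dumrauf, D. and T. Süß (2010), "On the Complexity of Local Search for Weighted Standard Set Problems", arXiv:1004.0871.

Foster, D., H. Karloff, and J. Thaler (2015), "Variable Selection is Hard", *Proceedings of the Conference on Learning Theory*.

Gilboa, I., O. Lieberman, and D. Schmeidler (2006), "Empirical Similarity", *Review of Economics and Statistics*, **88**: 433-444.

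Johnson, D. S., C. H. Papadimitriou, and M. Yannakakis (1988), "How Easy is Local Search?", *Journal of Computer and System Sciences*, **37**: 79-100.

Krentel, M. W. (1988), "The Complexity of Optimization Problems", *Journal of Computer and System Sciences*, **36**: 490-509.

Manthey, B., N. Morawietz, J. van Rhijn, and F. Sommer (2024), "Complexity of Local Search for Euclidean Clustering Problems", arXiv:2312.14916.

Michel, L. and A. Scott (2024), "Superpolynomial Smoothed Complexity of 3-FLIP in Local Max-Cut", arXiv:2310.19594.

Monien, B. and T. Tscheuschner (2010), "On the Power of Nodes of Degree Four in the Local Max-Cut Problem", *Proceedings of the International Conference on Algorithms and Complexity*.

Papadimitriou, C. H. (1984), "On the Complexity of Unique Solutions", *Journal of the ACM*, **31**: 392-400.

Papadimitriou, C. H., A. A. Schäffer, and M. Yannakakis (1990), "On the Complexity of Local Search", *Proceedings of the ACM Symposium on Theory of Computing*.

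Schäffer, A. A. and M. Yannakakis (1991), "Simple Local Search Problems That Are Hard to Solve", *SIAM Journal on Computing*, **20**: 56-87.

Sharma, D. (2026), "Computational Complexity of Data-Driven Configuration for Integer Programming, Clustering, and Learning Algorithms", arXiv:2611.41887.

Wojtczak, D. (2018), "On Strong NP-Completeness of Rational Problems", *Proceedings of the International Computer Science Symposium in Russia*; arXiv:1802.09465.
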